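# When Sampled-Data Prediction Can Replace Communication: The Critical Accuracy of Generic Multi-Input Control-Affine Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based periodic event-triggered control, a predictor at the actuator updates the input with period $h$, and the network is used only when needed. We study the accuracy $\delta$ at which it becomes needed. The plant is smooth and control-affine, with $n$ states, $m$ independent input directions and an exponentially unstable equilibrium. Inputs may be arbitrarily large. Let $r$ be the least nesting depth at which a nonzero combination of Lie brackets of the input vector fields vanishes at the equilibrium. If $\delta$ is below a small multiple of $h^{1/r}$, every predictor and trigger obeys the transmission and data-rate bounds of the linearized plant, up to an arbitrarily small loss in the exponents. For generic plants with $2\le m\le n$, outside an explicit sparse set of dimensions, this scale is sharp. A large multiple of $h^{1/r}$ is then maintained by a look-up table with no transmission at all, locally and under small persistent disturbances. The generic value of $r$ depends only on $(m,n)$ and is $O(\log\log n)$. In the excluded dimensions, both exponents $1/r$ and $1/(r+1)$ occur on open sets of plants, and we classify the generic planar case.

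## I. Introduction

Networked control has two standard tools for saving transmissions. Periodic event-triggered control (PETC) tests at each sampling time whether a transmission is needed [2]. Model-based control lets the actuator generate inputs by itself between transmissions [3]. For linear plants, event triggering and models were combined in [4], [5]. Hertneck, Linsenmayer and Allgöwer [1] combined them for nonlinear plants, using a sampled-data predictor that may be as simple as a look-up table. Their guarantees hold for an essentially arbitrary predictor. This leaves open how much communication the best predictor can remove from a nonlinear loop.

One line of work suggests that it can never remove all of it. The data-rate theorem bounds the required information by the sum of the unstable exponents [6]. Nair, Evans, Mareels and Moran [7] extended it to nonlinear discrete-time plants, which corresponds to a fixed sampling period and a vanishing tolerance. Invariance entropy [8] gives related results for a fixed control range, with exact formulas under hyperbolicity [9], [10]; see also [11] for practical stabilization. Limits of event triggering for linear plants are given in [12]–[14].

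Another line of work suggests the opposite. Fast open-loop oscillations can stabilize an unstable plant [15], [16]. They generate motion along Lie brackets [17], for all initial states at once [18], and two suitably chosen vector fields can approximate every flow on certain manifolds [19].

The architecture of [1] lies between these two theories. Keeping the state within distance $\delta$ of the equilibrium permits inputs of size $\delta/h$. Replacing the plant by its linearization is therefore directly justified only for $\delta\ll h$. To our knowledge, the accuracy at which one theory gives way to the other has not been determined.

In this paper, we locate it at $\delta\asymp h^{1/r}$ for generic multi-input control-affine plants, outside a sparse set of dimensions. The main step is a converse. It shows that the bounds of the linearization persist for $\delta\le ch^{1/r}$, for every trigger and every predictor, although the input then changes the Jacobian by an amount that diverges as $h\to0$. A look-up table shows that the converse cannot be extended. The integer $r$ counts the nesting *depth* of brackets, whereas their length governs the complexity of sub-Riemannian motion planning [20]. For example, take a generic unstable plant with two inputs and between 11 and 45 states. It needs no network at accuracy $Ch^{1/5}$, and nearly the full classical data rate at accuracy $ch^{1/5}$.

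Section II states the problem. Section III constructs the tables, and Section IV provides two structural results. Section V contains the main theorems and an example, and Section VI concludes. The longer proofs are in the appendix.

*Notation.* $\mathcal B_\delta$ is the closed Euclidean ball of radius $\delta$ about the origin. Smooth means $C^\infty$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$, and $\mathrm{ad}_XY=[X,Y]$. Positive constants $c,C$ may change from line to line and never depend on $h,\delta,\varepsilon$. We write $a\asymp b$ if $cb\le a\le Cb$ for all small $h$.

## II. Setup

### A. Control System

The plant is
$$\dot x=f(x)+\sum_{i=1}^m u_ig_i(x)+w,\qquad x\in\mathbb R^n .\tag{1}$$
The disturbance $w$ is measurable, with $|w(t)|\le\varepsilon$. The input is *sampled*: it is constant on each interval $[kh,(k+1)h)$, where $0<h\le1$. Its size is not restricted.

**Assumption 1.** The fields $f,g_1,\dots,g_m$ are smooth, $f(0)=0$, and $g_1(0),\dots,g_m(0)$ are linearly independent. The matrix $A=Df(0)$ has an eigenvalue with positive real part.

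This assumption holds throughout. Let $\lambda$ be the largest real part of an eigenvalue of $A$. Let $\Lambda$ be the sum of the positive real parts, counted with multiplicity. A property holds for *generic* $g=(g_1,\dots,g_m)$ if it holds whenever a jet of $g$ at the origin, of some fixed finite order, avoids a proper algebraic set.

### B. Triggering and Prediction

A *mechanism* consists of two deterministic rules.

- At each sampling time, the sensor decides from the past of $x$ whether to transmit, and what.
- The actuator computes the next input from the current time, the packets received so far, and their arrival times.

Packets and computations are unrestricted. This includes the mechanism of [1] with any prediction function. At any sampling time, the actuator is *committed* to the input that it will apply if no further packet arrives.

### C. Control Objective

Persistent disturbances rule out convergence to the origin, so we prescribe a tolerance. A mechanism *maintains $\delta$ against $\varepsilon$* if there is a neighborhood $\mathcal N$ of the origin such that all solutions starting in $\mathcal N$ stay in $\mathcal B_\delta$, for all disturbances bounded by $\varepsilon$.

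Let $M(T)$ be the number of distinct inputs on $[0,T]$ generated for $x(0)\in\mathcal N$ and $w=0$. The *data rate* is $\liminf_{T\to\infty}T^{-1}\log_2M(T)$. It includes the information carried by timing.

The *critical accuracy* $\delta_*(h)$ is the infimum of all $\delta$ that some mechanism maintains against some $\varepsilon>0$ with finitely many transmissions along each solution.

## III. Sampled-Data Prediction by Look-Up Tables

Let $\mathfrak L$ be the free real Lie algebra on the letters $e_1,\dots,e_m$. Filter it by depth:
$$\mathfrak L_1=\operatorname{span}\{e_1,\dots,e_m\},\qquad \mathfrak L_{j+1}=\mathfrak L_j+[\mathfrak L_j,\mathfrak L_j].$$
Put $d_j=\dim\mathfrak L_j$. For $p\in\mathfrak L$, let $p(g)$ be the vector field obtained by substituting $g_i$ for $e_i$. Define
$$L_j=\{p(g):p\in\mathfrak L_j\},\qquad \mathfrak h_j=\{DX(0):X\in L_j,\ X(0)=0\}.$$

Let $r(g)$ be the least $j$ for which some $X\in L_j$ vanishes at the origin without vanishing identically near it. Put $r(g)=\infty$ if there is no such $j$. Assumption 1 gives $r(g)\ge2$.

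A *table* is a finite list of input values, applied for one sampling period each. Generating brackets by commutators is classical [17], [18]. We need a version whose error is governed by depth.

**Proposition 1.** Let $j\ge2$ and $X\in L_j$. For every small $h$ there is a table of duration $\tau\asymp h^{1/j}$ with the following property. For $|x(0)|\le1$ and $\varepsilon\le1$, the solution of (1) satisfies $|x(t)-x(0)|\le C\tau$ on $[0,\tau]$, and
$$\big|x(\tau)-x(0)-\tau(f+X)(x(0))\big|\le C\tau(\tau+\varepsilon).\tag{2}$$

*Proof.* See Appendix A. ∎

A table can thus add any matrix of $\mathfrak h_j$ to the linearization. We call $(A,\mathfrak h_j)$ *stabilizable* if some finite product of matrices $e^{t_lA+H_l}$, with $t_l\ge0$ and $H_l\in\mathfrak h_j$, has spectral radius less than one.

## IV. Preliminaries

### A. Two Solutions Driven by the Same Input

The next result shows that no sampled input can do essentially more than the tables above. It is the basis of the general lower bounds.

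**Proposition 2.** Let $r=r(g)$. There are $\delta_0,C>0$ and a smooth map $\zeta(x,z)$, defined near $(0,0)$ and satisfying $|\zeta(x,z)-z|\le C|x||z|$, with the following property.

Let $\delta\le\delta_0$. Let $x$ and $x'$ solve (1) with the same sampled input and with disturbances $0$ and $w'$, where $|w'|\le\delta$. Suppose that both stay in $\mathcal B_\delta$ on an interval made of whole sampling periods. Then $\zeta(t)=\zeta(x(t),x'(t)-x(t))$ satisfies
$$\dot\zeta=\big(A+H(t)+E(t)\big)\zeta+\big(I+F(t)\big)w'\tag{3}$$
on that interval, where $H(t)\in\mathfrak h_r$ and
$$\|H\|\le C\frac{\delta^r}{h},\qquad \|E\|\le C\Big(\delta+\frac{\delta^{r+1}}h\Big),\qquad \|F\|\le C\delta .$$
If $r=\infty$, this holds with $H=0$ and $\|E\|\le C\delta$.

*Proof.* See Appendix B. ∎

### B. Generic Bracket Structure

For $2\le m\le n$, define
$$r_{m,n}=\min\{j:d_j>n\}.$$
We call $n$ *exceptional* if $n=d_r-1$ for $r=r_{m,n}$. Appendix C gives a rule for counting $d_j$ and shows that it grows at least doubly exponentially. Hence $r_{m,n}\le\log_2\log_2n+O(1)$.

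| $m$ | $d_1,d_2,\dots$ | exceptional $n$ |
|---|---|---|
| 2 | 2, 3, 5, 11, 47, … | 2, 4, 10, 46, … |
| 3 | 3, 6, 17, 119, … | 5, 16, 118, … |

**Proposition 3.** Let $2\le m\le n$ and $r=r_{m,n}$. For generic $g$ we have $r(g)=r$, and the following hold.

(a) If $n$ is not exceptional, then $\mathfrak h_r$ generates $\mathfrak{gl}_n(\mathbb R)$ as a Lie algebra.

(b) If $n$ is exceptional, then $\mathfrak h_{r+1}$ generates $\mathfrak{gl}_n(\mathbb R)$, and $\mathfrak h_r=\mathbb RH(g)$. The matrix $H(g)$ depends continuously on the jet of $g$, and its values are dense in $\mathbb R^{n\times n}$.

*Proof.* See Appendix C. ∎

## V. The Critical Accuracy

### A. Necessity and Sufficiency of Communication

The converse requires no genericity. We use the convention $h^{1/\infty}=1$.

**Theorem 1.** Let $r=r(g)$ and $0<\eta<\lambda$. There are $c,C>0$ such that, whenever
$$0<\varepsilon\le\delta\le c\,h^{1/r},$$
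every mechanism that maintains $\delta$ against $\varepsilon$ has the following properties.

(a) For each initial state in $\mathcal N$, some disturbance bounded by $\varepsilon$ forces infinitely many transmissions, with all inter-transmission times at most
$$T_*=\frac{\ln(\delta/\varepsilon)+C}{\lambda-\eta}.$$

(b) Its data rate is at least $(\Lambda-\eta)/\ln2$.

*Proof.* See Appendix D. ∎

To leading order, $T_*$ is the time that the linearized plant takes to amplify $\varepsilon$ to $\delta$. The rate $\Lambda/\ln2$ is that of the classical theorems [6], [7].

**Theorem 2.** Let $j\ge2$ and let $(A,\mathfrak h_j)$ be stabilizable. There are $\sigma,\rho,C,h_0,\varepsilon_0>0$ such that, for every $h\le h_0$, one periodically repeated table achieves
$$|x(t)|\le C\big(e^{-\sigma t}|x(0)|+h^{1/j}+\varepsilon\big),\qquad t\ge0,\tag{4}$$
for all $|x(0)|\le\rho$ and $\varepsilon\le\varepsilon_0$, without any transmission.

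If the Lie algebra generated by $\mathfrak h_j$ contains a Hurwitz matrix, then the hypothesis holds for every $A$, and $\sigma$ can be prescribed arbitrarily.

*Proof.* See Appendix E. ∎

The two bounds meet for generic plants. This is the main result.

**Theorem 3.** Let $2\le m\le n$, let $n$ be not exceptional, and put $r=r_{m,n}$. For generic $g$ and every drift $f$ satisfying Assumption 1,
$$\delta_*(h)\asymp h^{1/r}.$$
Both bounds of Theorem 1 hold for $\varepsilon\le\delta\le ch^{1/r}$. For small $h$ and $\varepsilon$, every $\delta\ge C(h^{1/r}+\varepsilon)$ is maintained with no transmission, and (4) holds with $j=r$ and any prescribed $\sigma$.

*Proof.* By Proposition 3(a), $r(g)=r$ and the Lie algebra generated by $\mathfrak h_r$ contains $-I$. Apply Theorems 1 and 2. ∎

**Remark 1.** If $m=1$, or if the $g_i$ commute, then $r(g)=\infty$. Theorem 1 then holds for all small $\delta$, however fast the actuator is. This covers linear plants and the pendulum studied in [1].

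**Remark 2.** The table tolerates model errors in the input vector fields. The constants in Appendix A involve only finitely many derivatives of the plant, and $p(g)$ is a locally Lipschitz function of a finite jet of $g$. Hence (2) and (4) persist, with the same table, when $f$ and $g$ are perturbed by at most $\varepsilon$ in $C^k(\mathcal B_2)$, for a suitable $k$. The price of the table is an input amplitude of order $h^{1/j-1}$.

**Remark 3.** It is observed in [1] that one transmission suffices if the predictor is exact and the plant is unperturbed. Under the hypothesis of Theorem 2, one transmission gives a small ultimate bound without these two conditions. Let a locally Lipschitz feedback make the origin asymptotically stable, and fix a compact set in its region of attraction. Transmit $x(0)$ and run an Euler predictor of the closed loop for a fixed time. For small $h$ and $\varepsilon$, this brings the state into $\mathcal B_\rho$. The table then gives the ultimate bound $C(h^{1/j}+\varepsilon)$.

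### B. The Exceptional Dimensions

In these dimensions the exponent also depends on the drift.

**Theorem 4.** Let $2\le m\le n$, let $n$ be exceptional, and put $r=r_{m,n}$. Let $g$ be generic.

(a) For small $h$, we have $ch^{1/r}\le\delta_*(h)\le Ch^{1/(r+1)}$.

(b) Each of the laws $\delta_*\asymp h^{1/r}$ and $\delta_*\asymp h^{1/(r+1)}$ holds on a nonempty open set of pairs consisting of $A$ and the jet of $g$.

(c) Let $m=n=2$ and $H=H(g)$, with $\det H\ne0$ and $\operatorname{tr}H\ne0$. If $\det H>0$, then $\delta_*\asymp h^{1/2}$.

If $\det H<0$, write $A=(a_{il})$ in a basis in which $H=\operatorname{diag}(\nu_1,\nu_2)$. Choose $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$ and $\alpha_1\nu_1+\alpha_2\nu_2=0$. For $a_{12}a_{21}>0$, put
$$\mu=\alpha_1a_{11}+\alpha_2a_{22}+2\sqrt{\alpha_1\alpha_2a_{12}a_{21}} .$$
Then
$$\delta_*\asymp\begin{cases}h^{1/2}&\text{if }a_{12}a_{21}<0,\\ h^{1/2}&\text{if }a_{12}a_{21}>0\text{ and }\mu<0,\\ h^{1/3}&\text{if }a_{12}a_{21}>0\text{ and }\mu>0.\end{cases}$$

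*Proof.* See Appendix F. ∎

### C. An Example with an Exact Constant

Write $x\wedge u=x_1u_2-x_2u_1$, and consider
$$\dot x=\lambda x+u-(x\wedge u)\,x+w,\qquad x,u\in\mathbb R^2,\quad\lambda>0 .$$
Its linearization is completely unstable, and $r(g)=2$ with $\mathfrak h_2=\mathbb RI$. We show that
$$\delta_*(h)^2=\big(\tfrac23\lambda+o(1)\big)h .\tag{5}$$

Let $\varepsilon\le\delta$ and $\delta^2=O(h)$, and put $x_k=x(kh)$. Along a solution in $\mathcal B_\delta$, we have $u=O(\delta/h)$ by (7) below. Hence $x(t)=x_k+(t-kh)u+O(h\delta)$ on each sampling interval. The divergence of the vector field is therefore
$$2\lambda-3\,x\wedge u=2\lambda-\frac3h\,x_k\wedge x_{k+1}+O(h).\tag{6}$$

*Lower bound.* Let $\delta^2=\theta h$ with $\theta<2\lambda/3$. For small $h$, the divergence is bounded below by a positive constant. Under any committed input, the disturbance can reach an open set of states within one period. The area of this set then grows exponentially, so it cannot stay in $\mathcal B_\delta$. Hence another transmission can always be forced.

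*Upper bound.* Let $b^2=\theta h$ with $\theta>2\lambda/3$, and let $R$ be the counterclockwise quarter turn. For $w=0$, we have $x(h)=x(0)+hu+O(hb)$ when $|x(0)|\le b$ and $|hu|\le2b$. By Brouwer's theorem, some $u_0$ steers $(b,0)$ to $(0,b)$ in one period. By rotational symmetry, the table $u_0,Ru_0,R^2u_0,R^3u_0$ produces a periodic orbit within radius $b(1+O(h))$.

The monodromy matrix of this orbit is $I+Q+O(h^2)$, where $Q=O(h)$ is the integral of the Jacobian over the orbit. Since $Q$ commutes with $R$, its symmetric part is a multiple of $I$. By (6), the monodromy matrix has norm $1+2h(2\lambda-3\theta)+O(h^2)<1$. The orbit is thus exponentially stable and tolerates small disturbances. One preliminary table entry steers the origin onto it. This proves (5).

For $\lambda=1$ and the period $h=2.77\cdot10^{-5}$ used in [1], the leading term of (5) gives $\delta_*\approx4.3\cdot10^{-3}$.

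## VI. Conclusion

For generic multi-input control-affine plants in non-exceptional dimensions, a sampled-data predictor can replace the network locally down to accuracy of order $h^{1/r}$. Below that scale, the limits of the linearized plant apply to every mechanism. Two questions are not settled here. In exceptional dimensions $n>2$, we show that two exponents occur but do not classify all generic plants. The exact constant in the threshold is determined only for the example.

## Appendix

### A. Proof for Proposition 1

Cut off $f$ and $g$ outside $\mathcal B_2$ so that they have compact support. The estimates below keep the solution inside $\mathcal B_2$ for small $h$. Put $G=(g_1,\dots,g_m)$.

A *word* is a sequence $v_1,\dots,v_N\in\mathbb R^m$. Its flow $\Psi_s$, $0\le s\le N$, is the flow of $dx/ds=G(x)v_l$ for $s\in[l-1,l]$. In the following claim, $O(\cdot)$ refers to each $C^k$ norm as the integer $K$ tends to infinity.

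*Claim.* For $p\in\mathfrak L_j$ there are words with $N\le C_1K^{j-1}$ and $|v_l|\le C/K$ such that
$$\Psi_s=\mathrm{id}+O(K^{-1})\ \text{ uniformly in }s,\qquad \Psi_N=\mathrm{id}+K^{-1}p(g)+O(K^{-2}).$$

For $j=1$, one step suffices. Sums are realized by concatenation. It remains to realize $[p,q]$ for $p,q\in\mathfrak L_j$.

Let $\Psi=\mathrm{id}+a/K$ and $\Theta=\mathrm{id}+b/K$ be the end maps for $p$ and $q$. Thus $a=p(g)+O(K^{-1})$ and $b=q(g)+O(K^{-1})$. Reversing a word and changing its signs realizes the inverse map exactly, and its partial flows are again $\mathrm{id}+O(K^{-1})$. Taylor expansion gives
$$\Theta\circ\Psi-\Psi\circ\Theta=K^{-2}[p(g),q(g)]+O(K^{-3}).$$
Since $(\Psi\circ\Theta)^{-1}=\mathrm{id}+O(K^{-1})$, it follows that
$$\Gamma:=(\Psi\circ\Theta)^{-1}\circ\Theta\circ\Psi=\mathrm{id}+K^{-2}[p(g),q(g)]+O(K^{-3}).$$

Repeat the word for $\Gamma$ exactly $K$ times, and use
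$$\Gamma^l-\mathrm{id}=\sum_{i<l}(\Gamma-\mathrm{id})\circ\Gamma^i .$$
As long as the preceding iterates are within distance one of the identity in $C^k$, each summand is $O(K^{-2})$ in $C^k$. By induction, $\Gamma^l=\mathrm{id}+O(K^{-1})$ for $l\le K$. Substituting this back gives
$$\Gamma^K=\mathrm{id}+K^{-1}[p(g),q(g)]+O(K^{-2}).$$
Every partial flow is some $\Gamma^l$ followed by a partial flow of one commutator word, so it is $\mathrm{id}+O(K^{-1})$. The length is $O(K^j)$. This proves the claim.

Now let $X=p(g)$ and $K=\lfloor(C_1h)^{-1/j}\rfloor$. Pad the word with zeros to length $\lfloor1/(Kh)\rfloor$, and use the table with entries $v_l/h$. Its duration is $\tau=K^{-1}+O(h)$, and $h=O(K^{-2})$ because $j\ge2$. Hence its driftless end map is $\mathrm{id}+\tau X+O(\tau^2)$.

For a solution of (1), put $y(t)=\Psi_{t/h}^{-1}(x(t))$. Then
$$\dot y=D\Psi_{t/h}(y)^{-1}\big(f(x)+w\big)$$
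is bounded. So $y$ and $x$ stay within $O(\tau)$ of $x(0)$, and $\dot y=f(x(0))+w+O(\tau)$. Integrating and applying the end map gives (2). ∎

### B. Proof for Proposition 2

*Step 1: the input bound.* Suppose a solution stays in $\mathcal B_\delta$ during one sampling period, with $|w|\le\delta$. Integrating (1) gives
$$\big|h\,(G(0)+O(\delta))\,u\big|\le2\delta+Ch\delta .$$
Since $G(0)$ is injective, for small $\delta$ this yields
$$|u|\le C\delta/h .\tag{7}$$

*Step 2: approximate first integrals.* We regard the elements of $L_j$ as germs at the origin and put $L_0=\{0\}$. Suppose first that $r<\infty$. Then $X\mapsto X(0)$ is injective on $L_{r-1}$.

Lift each field $X$ to pairs by
$$\hat X(x,z)=\big(X(x),\,X(x+z)-X(x)\big).$$
This lift preserves brackets, and $\hat X$ is tangent to $\{z=0\}$.

Let $\mathcal V$ be the space of smooth $\mathbb R^n$-valued maps $\varphi(z)$ near $z=0$ with $\varphi(0)=0$. Let $\pi_0$ be a projection of $\mathbb R^{n\times n}$ with kernel $\mathfrak h_r$. Define a projection $\pi$ of $\mathcal V$ by
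$$(\pi\varphi)(z)=\pi_0\big(D\varphi(0)\big)z .$$
We apply $\pi$ to functions of $(x,z)$ for each fixed $x$.

For $k=1,\dots,r$, we construct $\zeta$ with $\zeta(x,0)=0$ and $\zeta(0,z)=z$ such that
$$\hat X\zeta=O(|x|^k)\qquad\text{for }X\in L_{r-k},\tag{8}$$
$$\pi\hat X\zeta=O(|x|^k)\qquad\text{for }X\in L_{r+1-k}.\tag{9}$$

For $k=1$, choose a complement $L'\supset L_{r-1}$ of $\{X\in L_r:X(0)=0\}$ in $L_r$. Choose $\psi(x,z)$ linear in $x$, with coefficients in $\mathcal V$, such that
$$\psi(X(0),z)=X(z)-X(0)\qquad\text{for }X\in L'.$$
Put $\zeta=z-\psi$. At $x=0$, the function $\hat X\zeta$ vanishes if $X\in L'$. If $X\in L_r$ and $X(0)=0$, it equals $X(z)$, which $\pi$ annihilates. This gives (8) and (9) for $k=1$.

Assume that (8) and (9) hold for some $k<r$. Let $X_1,\dots,X_d$ be a basis of $L_{r-k}$ whose first $d'$ elements span $L_{r-k-1}$. The vectors $X_a(0)$ are linearly independent. Let $\partial_a$ denote differentiation in $x$ along $X_a(0)$, and let $\beta_a$ be the term of degree $k$ in $x$ of $\hat X_a\zeta$. By (8),
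$$[\hat X_a,\hat X_b]\zeta=\partial_a\beta_b-\partial_b\beta_a+O(|x|^k).$$
The bracket $[X_a,X_b]$ lies in $L_{r-k+1}$, and it lies in $L_{r-k}$ if $a,b\le d'$. Thus (8) and (9) give
$$\partial_a\beta_b=\partial_b\beta_a\quad(a,b\le d'),\qquad \partial_a\pi\beta_b=\partial_b\pi\beta_a\quad(a,b\le d).$$

By the Poincaré lemma with parameters, there are $\psi_1,\psi_2$, homogeneous of degree $k+1$ in $x$ with coefficients in $\mathcal V$, such that
$$\partial_a\psi_1=\pi\beta_a\quad(a\le d),\qquad \partial_a\psi_2=(1-\pi)\beta_a\quad(a\le d').$$
Applying $\pi$ and $1-\pi$ respectively, we may assume $\pi\psi_1=\psi_1$ and $\pi\psi_2=0$.

Put $\psi=\psi_1+\psi_2$. Since $\hat X_a\psi=\partial_a\psi+O(|x|^{k+1})$, replacing $\zeta$ by $\zeta-\psi$ gives (8) and (9) for $k+1$. This replacement changes every $\hat X\zeta$ by $O(|x|^k)$, so the earlier estimates remain valid.

We now use (8) for $k=r-1$ and (9) for $k=r$. Since $\hat g_i\zeta$ vanishes on $\{z=0\}$, they give
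$$\hat g_i\zeta=\Omega_i(x)z+O\big(|x|^r|z|+|x|^{r-1}|z|^2\big),\tag{10}$$
with $\Omega_i(x)\in\mathfrak h_r$ and $\Omega_i(x)=O(|x|^{r-1})$.

If $r=\infty$, evaluation at the origin is injective on the whole Lie algebra generated by $g$. Its lifts span an involutive distribution of constant rank near $(0,0)$. Let $S\subset\mathbb R^n$ be a linear complement of the values of this algebra at the origin. By the Frobenius theorem, there is a $\zeta$ that is constant on the leaves and equals $z$ for $x\in S$. Then $\zeta(0,z)=z$, $\zeta(x,0)=0$ and $\hat g_i\zeta=0$.

*Step 3: the dynamics.* In both cases,
$$\zeta=z+O(|x||z|),\qquad \partial_x\zeta=O(|z|),\qquad\partial_z\zeta=I+O(|x|).$$
For $|x|\le\delta$ and $|z|\le2\delta$, it follows that $\hat f\zeta=A\zeta+O(\delta|\zeta|)$. Along the two solutions,
$$\dot\zeta=\hat f\zeta+\sum_iu_i\,\hat g_i\zeta+\partial_z\zeta\,w'.$$
Put $H=\sum_iu_i\Omega_i(x)$, or $H=0$ if $r=\infty$, and put $F=\partial_z\zeta-I$. By (7) and (10), the remaining terms are $O((\delta+\delta^{r+1}/h)|\zeta|)$, or $O(\delta|\zeta|)$ if $r=\infty$. They can therefore be written as $E(t)\zeta$ with the stated bound. ∎

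### C. Proof for Proposition 3

*Step 1: a Hall basis ordered by depth.* We use the following theorem [21], [22, Ch. 4]; the second reference uses the mirror-image convention. Let $\mathcal H$ be a totally ordered set of formal brackets that contains the letters. Suppose that $(a,b)\in\mathcal H$ holds exactly when

- $a,b\in\mathcal H$ and $a<b$, and
- $b$ is a letter, or $b=(p,q)$ with $p\le a$.

Suppose also that $a<(a,b)$ for all $(a,b)\in\mathcal H$. Then $\mathcal H$ is a basis of $\mathfrak L$.

Give letters depth one, and give $(a,b)$ depth one more than the larger depth of $a$ and $b$. We construct $\mathcal H$ one depth at a time, with $e_1<\dots<e_m$, placing greater depths later in the order. The order within each further depth is free.

The following is a form of Lazard elimination that keeps track of depth.

*Claim.* For $a<b$ in $\mathcal H$, the bracket $[a,b]$ is a combination of elements of $\mathcal H$ that exceed $a$ and have depth at most $\operatorname{depth}(b)+1$.

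We use induction on the total length and, for fixed total length, downward induction on $a$. The claim is clear if $(a,b)\in\mathcal H$. Otherwise $b=(p,q)$ with $a<p<q$, and
$$[a,b]=[[a,p],q]+[p,[a,q]].$$
By the first induction, $[a,p]$ and $[a,q]$ are combinations of elements that exceed $a$ and have depth at most $\operatorname{depth}(b)$. We are left with brackets of the same total length whose two factors both exceed $a$ and have depth at most $\operatorname{depth}(b)$. The second induction applies to these. This proves the claim.

It follows that the elements of depth at most $j$ form a basis of $\mathfrak L_j$. Counting them gives the table in Section IV. Any two distinct elements of depth $j$ form an element of depth $j+1$. So the number $N_j$ of elements of depth $j$ satisfies $N_{j+1}\ge\binom{N_j}2$. Since $N_4\ge6$, we get $N_j\ge4(3/2)^{2^{j-4}}$ for $j\ge4$.

For each $s\ge2$, we place $p_s=\mathrm{ad}_{e_1}^{s-1}e_2$ last among the elements of depth $s$. Just before it we place
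$$p_s'=\begin{cases}\mathrm{ad}_{e_1}^{s-1}e_3&\text{if }m\ge3,\\ \mathrm{ad}_{e_2}^{s-2}[e_1,e_2]&\text{if }m=2\text{ and }s\ge3.\end{cases}$$
Both belong to $\mathcal H$.

*Step 2: a model plant.* Let $b_1,\dots,b_n$ be the first $n$ elements of $\mathcal H$. By the claim, the other elements span a subalgebra $\mathfrak a$ of codimension $n$. It contains all sufficiently long brackets. Pass to a free nilpotent group of large step, and take its homogeneous space by the connected subgroup corresponding to $\mathfrak a$. In a chart at the base point, this gives fields $g^0$ such that
$$p(g^0)(0)=0\iff p\in\mathfrak a .$$

Hence the condition
$$\det\big(b_1(g)(0),\dots,b_n(g)(0)\big)\ne0\tag{11}$$
holds for $g^0$, and so it holds generically. Since $d_{r-1}\le n<d_r$, condition (11) implies $r(g)\ge r$.

Under (11) and for $s\ge r$, the space $\mathfrak h_s$ is spanned by $d_s-n$ matrices that depend rationally on the jet of $g$. They are obtained by subtracting from each remaining basis bracket the combination of the $b_i(g)$ that has the same value at the origin, and differentiating. Failure to generate $\mathfrak{gl}_n$ is an algebraic condition on these matrices. It therefore suffices to find one $g$ that satisfies (11) and for which they generate.

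*Step 3: perturbation.* Let $s=r$ if $n$ is not exceptional, and $s=r+1$ otherwise. Then $d_s\ge n+2$, so $p_s,p_s'\in\mathfrak a$. Add homogeneous polynomial fields $\varphi,\varphi'$ of degree $s$ to $g_2^0,g_3^0$, omitting $\varphi'$ if $m=2$.

A bracket of length $s$ involves $s-1$ derivatives. So $p_s(g)$ and $p_s'(g)$ still vanish at the origin, and their Jacobians $H,H'$ there belong to $\mathfrak h_s$. Choose linear coordinates in which $g_i^0(0)$ is the $i$th unit vector. Then $H$ changes by $D\partial_1^{s-1}\varphi$, and $H'$ changes by
$$D\partial_1^{s-1}\varphi'\quad(m\ge3),\qquad\qquad D\partial_2^{s-2}\partial_1\varphi\quad(m=2).$$

For $m\ge3$, every pair $(H,H')$ is therefore attained.

For $m=2$, the field $\partial_1\varphi$ is an arbitrary homogeneous field of degree $s-1$. The two changes depend on its monomials $x_1^{s-2}x_l$ and $x_2^{s-2}x_l$, respectively. These two families are disjoint for $s\ge4$, so again every pair is attained.

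For $m=2$ and $s=3$, the families share only $x_1x_2$. The changes are then arbitrary subject to the linear relation
$$Hg_2(0)=H'g_1(0).$$
The unperturbed pair also satisfies this relation, because $[e_2,p_3]=[e_1,p_3']$. Hence every pair satisfying it is attained.

The algebra $\mathfrak{gl}_n$ is generated by the all-ones matrix and a generic diagonal matrix $H$, which is invertible. This settles all cases except the last. In the last case, take such a generating pair. The matrix $H^{-1}H'$ is not scalar, so some $v$ is not an eigenvector of it. Conjugate the pair so that $v$ and $H^{-1}H'v$ become $g_1(0)$ and $g_2(0)$. The relation then holds.

Thus generation and (11) each hold on a nonempty Zariski-open set of perturbations, and so they hold together for some perturbation. This proves the statements on generation. It also gives $r(g)=r$ in case (a).

In the exceptional case, (11) gives $\mathfrak h_r=\mathbb RH(g)$, where $H(g)$ is the matrix associated with $p_r$. Perturb $g_2^0$ by homogeneous fields of degree $r$. As above, $Dp_r(g)(0)$ takes every value, and (11) holds for a dense set of these perturbations. So the values of $H(g)$ are dense. In particular, $H(g)\ne0$ generically, and $r(g)=r$. ∎

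### D. Proof for Theorem 1

Put $\beta=\delta+\delta^r/h$, or $\beta=\delta$ if $r=\infty$. We can make $\beta$ as small as needed by decreasing $c$.

Consider two undisturbed solutions that have the same input and stay in $\mathcal B_\delta$ during $[t,t+1]$ and the sampling periods that meet this interval. By Proposition 2, their difference satisfies
$$z(t+1)=e^Az(t)+O(\beta)|z(t)|.\tag{12}$$

Let $\mathbb R^n=U\oplus V$ be an $A$-invariant splitting in which every eigenvalue on $U$ has larger real part than every eigenvalue on $V$. Choose inner-product norms such that
$$|e^Aa|\ge\gamma_+|a|\ \text{ on }U,\qquad |e^Ab|\le\gamma_-|b|\ \text{ on }V,\qquad\gamma_+>\gamma_- .$$
For small $\beta$, relation (12) preserves the cone $\{a+b:|b|\le|a|\}$. Within this cone, the $U$-component satisfies
$$a(t+1)=e^Aa(t)+O(\beta)|a(t)|.\tag{13}$$

*(a)* Let $U$ belong to the eigenvalues with real part $\lambda$. We can take $\gamma_+>e^{\lambda-\eta}$. Fix a unit vector $v\in U$, a sampling time $t_0$, a state $x(t_0)$ and any sampled input. Compare the disturbance $0$ with the disturbance that equals $\varepsilon v$ on $[t_0,t_0+1]$ and vanishes afterwards.

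Suppose that both solutions stay in $\mathcal B_\delta$ on $[t_0,t_0+T+1]$, for an integer $T\ge1$. By (3),
$$z(t_0+1)=\varepsilon\Big(\int_0^1e^{sA}v\,ds+O(\beta)\Big).$$
The integral is a nonzero vector of $U$, so $z(t_0+1)$ lies in the cone. By (13),
$$2\delta\ge|z(t_0+T)|\ge c\,\varepsilon\,e^{(\lambda-\eta)(T-1)}.$$
For a suitable $C$, one of the two disturbances therefore drives the state out of $\mathcal B_\delta$ within time $T_*$.

Apply this at $t_0=0$ to the committed input. Since the mechanism maintains $\delta$, the chosen disturbance causes a transmission at some first time $t_1\in(t_0,t_0+T_*]$. Keep the disturbance on $[t_0,t_1)$, and repeat the argument from $t_1$. By causality, later choices do not change earlier transmissions. Since $t_{l+1}\ge t_l+h$, this defines a disturbance for all time.

*(b)* Let $U$ be the unstable subspace, and let $\Delta\subset\mathcal N$ be a ball in $U$. Fix an input on $[0,T+1]$, where $T$ is an integer. Consider the initial states in $\Delta$ for which the mechanism generates this input when $w=0$. Let $S_k\subset U$ be the set of $U$-components of the corresponding solutions at time $k\le T$.

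All differences between these solutions lie in the cone. By (13), $S_k$ is the image of $e^{-A}S_{k+1}$ under a map with Lipschitz constant $1+O(\beta)$. In terms of outer volume in $U$,
$$\operatorname{vol}S_k\le(1+O(\beta))\,e^{-\Lambda}\operatorname{vol}S_{k+1}\le e^{-(\Lambda-\eta)}\operatorname{vol}S_{k+1}.$$
The set $S_T$ lies in the projection of $\mathcal B_\delta$, so $\operatorname{vol}S_0\le Ce^{-(\Lambda-\eta)T}$. The sets $S_0$ belonging to the different inputs cover $\Delta$. Hence
$$M(T+1)\ge c\operatorname{vol}(\Delta)\,e^{(\Lambda-\eta)T}.\qquad∎$$

### E. Proof for Theorem 2

Perturb the stabilizing product so that all $t_l>0$, and pass to a power. We may then assume that
$$\Big\|\prod_le^{t_lA+H_l}\Big\|\le\tfrac14 .$$
Choose $X_l\in L_j$ with $X_l(0)=0$ and $DX_l(0)=H_l/t_l$.

Consider the switched system that follows $f+X_l$ for time $t_l$, in the order of the product. Its period is $T=\sum_lt_l$. Its period map $\Pi$ fixes the origin and has the above product as its derivative there. For a small $\rho$ and all $|x|\le\rho$, we thus have $|\Pi(x)|\le|x|/2$, and the intermediate states are bounded by $C|x|\le1/2$.

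For each $l$ in turn, repeat the table of Proposition 1 for $X_l$ exactly $\lfloor t_l/\tau_l\rfloor$ times, where $\tau_l$ is its duration. The combined table has duration $T_h\le T$. By (2), each repetition is an Euler step for $f+X_l$ with local error $C\tau_l(\tau_l+\varepsilon)$. The discrete Gronwall inequality gives, for small $h$ and $\varepsilon$,
$$|x(T_h)-\Pi(x(0))|\le C(h^{1/j}+\varepsilon),$$
$$\sup_{0\le t\le T_h}|x(t)|\le C\big(|x(0)|+h^{1/j}+\varepsilon\big).$$
So $\mathcal B_\rho$ is invariant from one period to the next. Iterating gives (4) with $\sigma=(\ln2)/T$.

For the last statement, consider the closure of the group generated by the matrices $e^H$, $H\in\mathfrak h_j$. It is a Lie group whose Lie algebra contains $\mathfrak h_j$, and hence contains a Hurwitz matrix. So some finite product of matrices $e^{H_l}$ has norm at most $1/8$. We can then take all $t_l>0$ arbitrarily small, which makes $\sigma$ arbitrarily large. ∎

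### F. Proof for Theorem 4

Part (a) follows from Proposition 3(b), Theorem 1, and Theorem 2 with $j=r+1$.

*Step 1: a stronger converse.* Suppose that, in some basis, $H=H(g)$ is diagonal and $A$ has positive off-diagonal entries. Suppose also that there are weights $\alpha_i>0$ with
$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_iH_{ii}=0,\qquad\mu:=\inf_{\xi>0}\sum_i\alpha_i\frac{(A\xi)_i}{\xi_i}>0 .$$
The last expression is the one in the variational formula of [23]. We show that $\delta_*\ge ch^{1/(r+1)}$.

Let $\varepsilon\le\delta\le ch^{1/(r+1)}$. Then $E$ and $F$ in (3) are small, although $H(t)$ may be large. Starting from a common state, compare the disturbance $0$ with a constant disturbance of size $\varepsilon$ in the direction $(1,\dots,1)$.

While both solutions stay in $\mathcal B_\delta$, the matrix in (3) has positive off-diagonal entries. Every component of the forcing is at least $c\varepsilon$. Hence all $\zeta_i$ are positive after the initial time.

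Put $W=\prod_i\zeta_i^{\alpha_i}$. The matrix $H(t)\in\mathbb RH$ contributes nothing to $\dot W/W$. The matrix $E$ changes the diagonal of $A$ by a small amount, and each off-diagonal entry by a small fraction. Therefore
$$\dot W\ge\frac\mu2W+c\,\varepsilon\,W\sum_i\frac{\alpha_i}{\zeta_i}\ge\frac\mu2W+c\,\varepsilon,$$
by the inequality of arithmetic and geometric means. On the other hand, $W\le\max_i\zeta_i\le C\delta$. So one of the two solutions leaves $\mathcal B_\delta$ in bounded time. As in Appendix D, infinitely many transmissions can be forced.

*Step 2: part (b).* If $H(g)$ is Hurwitz, Theorem 2 applies with $j=r$, and $\delta_*\asymp h^{1/r}$.

Now let $H(g)$ have distinct real eigenvalues of both signs, and let all entries of $A$ be positive in an eigenbasis of $H(g)$. Then suitable weights exist, and $\mu\ge\sum_i\alpha_iA_{ii}>0$. Step 1 and part (a) give $\delta_*\asymp h^{1/(r+1)}$.

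Both conditions are open. Both are attained by Proposition 3(b), since $A$ can be chosen freely.

*Step 3: part (c).* Here $r=2$. By Theorem 2 and part (a), stabilizability of $(A,\mathbb RH)$ implies $\delta_*\asymp h^{1/2}$. If $\det H>0$, then $H$ or $-H$ is Hurwitz, which settles that case. Let $\det H<0$.

Suppose that $a_{12}a_{21}<0$. We use a Lie saturation argument as in [24]. Consider the matrices $Z$ such that $e^{tZ}$ is a limit of products of matrices $e^{t_lA+v_lH}$, $t_l\ge0$, for every $t\ge0$. By the Trotter formula, they form a convex cone. This cone contains $A$ and $\pm H$, and it is invariant under conjugation by $e^{sH}$. Averaging the conjugates of $A$ for $s$ and $-s$ shows that it contains
$$\begin{pmatrix}a_{11}&Ka_{12}\\Ka_{21}&a_{22}\end{pmatrix}+vH\qquad\text{for all }K\ge1,\ v\in\mathbb R .$$
Choose $v$ to make the trace negative, and then $K$ to make the determinant positive. The resulting matrix is Hurwitz, so the pair is stabilizable.

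Suppose that $a_{12}a_{21}>0$. Changing the sign of a basis vector if necessary, we may assume $a_{12},a_{21}>0$. The infimum in Step 1 is then attained at some $\xi>0$, and it equals the number $\mu$ in the theorem.

If $\mu>0$, Step 1 and part (a) give $\delta_*\asymp h^{1/3}$.

If $\mu<0$, choose $v$ so that the two ratios $((A+vH)\xi)_i/\xi_i$ are equal. Their $\alpha$-weighted mean is $\mu$, so $\xi$ is a positive eigenvector of $A+vH$ with eigenvalue $\mu$. By the Perron–Frobenius theorem, $A+vH$ is Hurwitz. The pair is stabilizable, and $\delta_*\asymp h^{1/2}$. ∎
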